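# A Short Proof of the Regret Bound for Bayesian Cox Pricing with Discrete Prices, after a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Choi and Chae (NeurIPS 2025) state that their pricing algorithm BayesCoxCP has regret $\widetilde O(T^{\frac{1+\gamma}{2}\wedge\frac23}+\sqrt{dT})$ on a grid of about $T^\gamma$ prices. Both cases of that theorem, $\gamma<1/3$ and $\gamma\ge1/3$, are false as stated, and we give a counterexample to each. We then modify the algorithm and give a short proof of the claimed bound. The result covers every $\gamma$ and $d$, has the same logarithmic factors and a smaller failure probability, and uses a subset of the original model assumptions. The proof combines a convexity observation, a volume comparison for the posterior, and two linear recursions. It needs no hypothesis tests, entropy bounds, posterior consistency or weak convergence.

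## 1 Introduction

In contextual dynamic pricing, a seller sees a covariate $X_t\in\mathbb R^d$, posts a price $P_t$, and learns only $Y_t=\mathbb 1\{V_t>P_t\}$, where $V_t$ is the customer's valuation. Suppose that prices must lie in a finite grid $\mathcal G$, and write $S(p\mid x)=\mathbb P(V_t>p\mid X_t=x)$. The regret after $T$ rounds is
$$R(T)=\sum_{t=1}^T\Big\{\max_{p\in\mathcal G}pS(p\mid X_t)-P_tS(P_t\mid X_t)\Big\}.$$

Kim, Choi and Chae [10] study this problem under the Cox proportional hazards (PH) model with $|\mathcal G|\asymp T^\gamma$, $0<\gamma\le1$. Their main theorem [10, Theorem 5.2] asserts that BayesCoxCP satisfies
$$R(T)\le C\sqrt{dT\log(d\vee T)}+C\,T^{\frac{1+\gamma}{2}\wedge\frac23}\sqrt{\log T}\tag{1}$$
for large $T$. The stated failure probability is $O(T^{-\gamma}\log T)$ if $\gamma<1/3$ and $O(T^{-2/9}\log T)$ otherwise.

**We do not prove (1) for the unmodified algorithm, because that statement is false.** Our results are as follows.

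- We prove (1), with failure probability $1/T$, for a corrected algorithm (Theorem 5.3). It still uses a gamma prior, a posterior mean and geometrically growing epochs, and it knows neither $T$ nor $\gamma$. We change the exploration rule, thin dense grids, and truncate and average the posterior in different coordinates.
- The only statistical input is a prediction bound for the posterior mean that holds under every design and has no $\log n$ factor (Theorem 3.1). Its half-page proof takes the place of Appendix A of [10].
- We show that the original algorithm can have linear regret when $\gamma=1$, and regret $T^{1/2+\gamma-o(1)}$ when $\gamma\le1/100$ (Theorem 5.5). Each counterexample is one fixed instance, so instance-dependent constants do not rescue the statement.

Section 2 gives the model and prior, Section 3 the prediction bound, Section 4 the algorithm, and Section 5 the regret results. Appendices A and B contain the whole proof of the upper bound. The counterexamples are in Appendix C, which that proof does not use.

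### 1.1 Notation

We write $\vee$ and $\wedge$ for maximum and minimum. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The oscillation of a function is its supremum minus its infimum. For a function $g$ on a finite set, $\Delta_g=g-\min g$ is its gap function. Ties are broken in favor of the lowest price.

### 1.2 Related works

Choi et al. [7] introduced the PH model to pricing and stated an $\widetilde O(dT^{2/3})$ bound for continuous prices. The discrete setting, the prior and the target rate come from [10], and we know of no other proof of (1). Thinning to $T^{1/3}$ prices goes back to [11]. For additive valuation noise, Fan et al. [8] reduce pricing to bandit convex optimization under smoothness and quadratic growth conditions. Here convexity follows from an assumption already made in [10].

Our tools have known antecedents. Inverse gap weighting is due to [1] and was developed in [9]. Lemma 5.2 is a pointwise form of the induction of Simchi-Levi and Xu [13]. Exploring at geometric distances from a current point, and comparing with a point halfway to the optimum, are ideas from one-dimensional convex bandits [4, 5]; see also [2]. Removing logarithms by localizing the prior follows [6, 14, 3].

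## 2 Preliminaries

### 2.1 Basic setup

The pairs $(X_t,V_t)$ are i.i.d. with $V_t\ge0$. The grid of resolution $\delta$ is
$$\mathcal G=\{g_k=p_{\min}+k\delta:1\le k\le K\},\qquad K=\lfloor(p_{\max}-p_{\min})/\delta\rfloor\ge1.$$
The setting of (1) is $\delta=\kappa T^{-\gamma}$.

### 2.2 Proportional hazards model for $V_t$

The model is $S(p\mid x)=S_0^*(p)^{\exp(x^\top\beta^*)}$. Put $\Lambda^*=-\log S_0^*$ and $\phi^*=\log\Lambda^*$. The expected revenue equals $e^{-f(x,p)}$, where
$$f(x,p)=e^{x^\top\beta^*}\Lambda^*(p)-\log p.$$
The hypotheses of [10, Theorem 5.2], under their original labels, are these.

- **(A1)** $\|\beta^*\|_2\le B$.
- **(A2)** $\|X\|_2\le L$, and the density of $X$ has a positive lower bound on this ball.
- **(A3)** Distinct vectors $\beta$ give distinct random variables $X^\top\beta$.
- **(A5)** The baseline law is supported on a compact interval whose interior contains $[p_{\min},p_{\max}]$. On that interval $S_0^*$ is $C^1$ with negative derivative.
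- **(B1)** For every $x$, the revenue has a unique maximizer on $[p_{\min},p_{\max}]$.
- **(B2)** At $x=X$, this maximizer has a density with a positive lower bound on $[p_{\min},p_{\max}]$.

Note that (A5) forces $p_{\min}>0$. The upper bound uses only (A1), (A5), $\|X\|_2\le L$, and the consequence of (B2) that optimal prices are dense in $[p_{\min},p_{\max}]$.

**Lemma 2.1.** *The map $u\mapsto\Lambda^*(e^u)$ is convex on $[\log p_{\min},\log p_{\max}]$, with slopes in $[e^{-LB},e^{LB}]$. Hence $f(x,p)$ is convex and uniformly Lipschitz in $\log p$.*

In other words, (B2) implies an increasing generalized failure rate [12] on the price range.

### 2.3 Prior

As in [10], let $\Lambda_k=\delta(\lambda_1+\dots+\lambda_k)$, where the $\lambda_k$ are independent gamma variables with shape $\alpha>0$ and rate $\rho>0$. Independently, $\beta$ has a continuous positive density (condition (P1) of [10]). Choose $\omega$ so that its log density has oscillation at most $\omega d$ on $\{\|\beta\|_2\le B\}$. For $N(0,I_d)$, the value $\omega=B^2/2$ works in every dimension.

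We use the coordinates $\theta=(\phi_1,\dots,\phi_K,\beta)$ with $\phi_k=\log\Lambda_k$, and truncate the prior to the compact convex set
$$\widetilde\Theta=\{\theta:\ \|\beta\|_2\le B,\ \ |\phi_k|\le M\text{ for all }k,\ \ \phi_k-\phi_{k-1}\ge\delta/M\text{ for }k\ge2\}.$$
Here $M$ is any constant such that $|\phi^*|<M$ and $(\phi^*)'>1/M$ on $[g_1,g_K]$. By (A5), one value works for all grids. The set $\widetilde\Theta$ contains the true parameter and has nonempty interior. Remark 5.4 removes the need to know $M$.

In the upper bound, constants depend only on $L,B,M,p_{\min},p_{\max},\alpha,\rho,\omega$. The proofs in [10] likewise use bounds on $S_0^*$ and on the prior density.

**Lemma 2.2.** *The log prior density of $\theta$ has oscillation at most $C(K+d)$ on $\widetilde\Theta$.*

## 3 Posterior convergence rate under i.i.d. setup

Let $\mu(z)=\exp(-e^z)$. When $P=g_k$, put $W=(e_k,X)\in\mathbb R^{K+d}$, where $e_k$ is the $k$th unit vector. Then $\mathbb P(Y=1\mid W)=\mu(W^\top\theta^*)$. We measure error by the seminorm $\|h\|_W^2=\mathbb E(W^\top h)^2$, so no identifiability condition is needed.

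**Theorem 3.1.** *Let $\Theta\subset\mathbb R^m$ be compact and convex with nonempty interior, and let $\theta^*\in\Theta$. Suppose that $\mathbb P(Y=1\mid W)=\mu(W^\top\theta^*)$ and $\sup_{\theta\in\Theta}|W^\top\theta|\le A$. Take a prior on $\Theta$ whose log density has oscillation at most $\Omega$. Let $\hat\theta$ be the posterior mean given $n$ i.i.d. copies of $(W,Y)$. For $0<\zeta<1$, with probability at least $1-2\zeta$,*
$$\|\hat\theta-\theta^*\|_W^2\le C_A\,\frac{m+\Omega+\log(1/\zeta)}{n},$$
*where $C_A$ depends only on $A$.*

## 4 Corrected algorithm

Epoch $l=1,2,\dots$ consists of $l$ blocks, of lengths $2,4,\dots,2^l$.

**Subgrid.** Let $s_l\in\{1,2,4,\dots\}$ be minimal such that $J_l:=\lfloor K/s_l\rfloor\le2^{l/3}$. Let $\mathcal G_l$ be the grid of resolution $s_l\delta$. It has $J_l$ points, and $\mathcal G_1\subset\mathcal G_2\subset\dots\subset\mathcal G$.

**Posterior-based estimation.** After block $j$ of epoch $l$, compute the posterior mean $(\hat\phi,\hat\beta)$ from that block's data, using the truncated prior for the grid $\mathcal G_l$. For $p\in\mathcal G_l$, set
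$$\hat f_{l,j+1}(x,p)=\exp\big(\hat\phi(p)+x^\top\hat\beta\big)-\log p.\tag{2}$$

**Pricing policy.** In epoch $l$, each context $x$ has a center $\bar p_l(x)\in\mathcal G_l$. Divide the other prices of $\mathcal G_l$ into the shells
$$\{p:\ 2^i\le\pm\log(p/\bar p_l(x))<2^{i+1}\},$$
one for each sign and integer $i$. The *menu* $\mathcal A_l(x)$ consists of the center and, from each nonempty shell, the price closest to the center.

Given a function $\hat f$ on a menu $\mathcal A$ and $\eta>0$, define the law $\pi(\hat f,\eta)$ as follows. Draw $p$ uniformly from $\mathcal A$, keep it with probability $\eta/(\eta+\Delta_{\hat f}(p))$, and otherwise replace it by the minimizer of $\hat f$ on $\mathcal A$. We use
$$\eta_{l,j}=\sqrt{l\,(J_l+d+l)/2^j}.$$

> **Algorithm 1.** Let $\bar p_1$ be a fixed price in $\mathcal G_1$. For $l=1,2,\dots$:
>
> 1. Set $\hat f_{l,1}=0$.
> 2. For $j=1,\dots,l$, play $2^j$ rounds with $P_t\sim\pi(\hat f_{l,j}(X_t,\cdot),\eta_{l,j})$ on the menu $\mathcal A_l(X_t)$, and then compute (2).
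> 3. Let $\bar p_{l+1}(x)$ minimize $\hat f_{l,l+1}(x,\cdot)$ on $\mathcal A_l(x)$.

The center and menu for a new context can be computed from the stored estimates.

## 5 Regret analysis

### 5.1 Regret upper bound

The first lemma says that a menu of logarithmic size contains a price that halves the center's gap.

**Lemma 5.1.** *For every $x$, we have $|\mathcal A_l(x)|\le Cl$ and*
$$\min_{\mathcal A_l(x)}f(x,\cdot)\le\tfrac12f(x,\bar p_l(x))+\tfrac12\min_{\mathcal G}f(x,\cdot)+C\sqrt{J_l/2^l}.$$

The second lemma is deterministic and describes one block at one context. For functions $f,\hat f$ on a finite set $\mathcal A$, define
$$\mathcal D(\hat f)=\max_{\mathcal A}\big\{(\Delta_f-2\Delta_{\hat f})\vee(\Delta_{\hat f}-2\Delta_f)\big\}.$$
The minimizer of $\hat f$ has true gap at most $\mathcal D(\hat f)$. In particular, $\mathcal D(\hat f)\ge0$.

**Lemma 5.2.** *Let $\pi=\pi(\hat f,\eta)$. For every function $\tilde f$ on $\mathcal A$,*
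$$\mathbb E_\pi\Delta_f\le2\eta+\mathcal D(\hat f),\qquad \mathcal D(\tilde f)\le\frac{\mathcal D(\hat f)+\eta}{4}+\frac{16|\mathcal A|}{\eta}\,\mathbb E_\pi(\tilde f-f)^2.$$

**Theorem 5.3.** *Under the assumptions of Section 2, for every grid and every $T\ge2$, Algorithm 1 satisfies*
$$R(T)\le C\sqrt{\big((K\wedge T^{1/3})+d+\log T\big)\,T\log T}\tag{3}$$
*with probability at least $1-1/T$. If $\delta=\kappa T^{-\gamma}$ with $0<\gamma\le1$, then (1) holds with the same probability, with constants depending also on $\kappa$ and $\gamma$.*

**Remark 5.4 (unknown $M$).** It suffices to know $L$ and $B$. Begin epoch $l$ with $\lceil2^{l/2}\rceil$ extra rounds at price $g_1$, and let $\bar Y$ be the frequency of sales. The number $\log(-\log\mathbb E\bar Y)$ is within $LB$ of $\phi^*(g_1)$. By Hoeffding's inequality, $\log(-\log\bar Y)$ is within $LB+1$ of $\phi^*(g_1)$, except with probability $2\exp(-c2^{l/2})$. The slope bounds of Lemma 2.1 turn this estimate into a valid $M$ that is bounded by a constant. If the estimate or the resulting posterior is undefined, use $\hat f=0$.

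For large $T$, with probability at least $1-1/T$, this succeeds in all epochs with $2^l\ge\sqrt T$. The earlier epochs and extra rounds cost $O(\sqrt T)$. Starting recursion (7) below at the first such epoch adds $O(\sqrt T\log T)$. Thus (3) still holds for large $T$, with failure probability $2/T$.

### 5.2 Regret lower bounds for the original algorithm

BayesCoxCP uses the prior of Section 2.3 on the full grid, truncated only to $\beta\in[a,b]^d$. With its tuning constants $n_1,\eta_1,\eta_2$ equal to $1$, it runs as follows.

The first price is uniform on $\mathcal G$. Epoch $l\ge2$ has length $n=2^{l-1}$ and uses the posterior means $\hat S_k$ of $e^{-\Lambda_k}$ and $\hat\beta$ of $\beta$ from the preceding epoch. With probability
$$1\wedge\Big\{\big(\sqrt{K/n}\wedge n^{-1/3}\big)\sqrt{\log n}\Big\}$$
it posts a uniform price. Otherwise it posts the *myopic* price, which maximizes $g_k\hat S_k^{\exp(X_t^\top\hat\beta)}$.

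**Theorem 5.5.** *Let $d=1$, $[p_{\min},p_{\max}]=[1,2]$ and $\kappa=1$. Run BayesCoxCP with $\alpha=1$, $\rho=200$, prior $N(0,1)$ for $\beta$, and $[a,b]=[-1,1]$. In each case below there is an instance, independent of $T$ and satisfying (A1)–(A3), (A5), (B1) and (B2), with the stated property.*

*(a) If $\gamma=1$, then $R(T)\ge cT$ with probability tending to one.*

*(b) If $0<\gamma\le1/100$, then along a sequence of horizons $R(T)\ge T^{1/2+\gamma-o(1)}$ with probability at least $1/4-o(1)$.*

These examples correspond to two steps of [10]. The proof of its Theorem 3.2 applies its Lemma C.3, which requires bounded gamma shapes, to blocks of increments whose shapes diverge. In (a), the prior indeed overwhelms the data.

The proof of its Lemma B.1 uses weak convergence to compare the probabilities of single grid points under the posted and optimal prices. Weak convergence does not control cells that shrink with $T$. In (b), some optimal prices are never myopic.

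We do not determine the behavior of the original algorithm for the remaining values of $\gamma$.

# Appendix

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.1

If $e^{u_0}$ is optimal for the context $x$, then for all $u$ in the interval,
$$\Lambda^*(e^u)\ge\Lambda^*(e^{u_0})+e^{-x^\top\beta^*}(u-u_0).$$
The supremum of all these lines is convex, with slopes in $[e^{-LB},e^{LB}]$. It equals $\Lambda^*(e^u)$ on a dense set by (B2), and hence everywhere by continuity. ∎

### A.2 Proof of Lemma 2.2

Including the Jacobian, the log density of $\phi$ is a constant plus
$$\sum_k\{(\alpha-1)\log\lambda_k-\rho\lambda_k+\phi_k\}.$$
On $\widetilde\Theta$ we have $\lambda_k\ge c$ and $\sum_k\lambda_k=e^{\phi_K}/\delta\le CK$. Since $|\log\lambda_k|\le C+\lambda_k$, the displayed sum has absolute value at most $CK$. The prior of $\beta$ adds at most $\omega d$ to the oscillation. ∎

### A.3 Proof of Theorem 3.1

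Put $H=\Theta-\theta^*$ and $Q(h)=n\|h\|_W^2$. Let $\ell(h)$ be the log likelihood ratio of $\theta^*+h$ to $\theta^*$. It is concave, because $\log\mu(z)=-e^z$ and the derivative of $\log(1-\mu(z))$ is $v/(e^v-1)$, which decreases in $v=e^z$.

On $[-A,A]$, the functions $\mu$, $1-\mu$ and $|\mu'|$ lie between positive constants. So the squared Hellinger distance and the $\chi^2$ divergence for one observation are both comparable to $\|h\|_W^2$. By independence, there are $0<c_1\le c_2$, depending only on $A$, such that
$$\mathbb Ee^{\ell(h)/2}\le e^{-2c_1Q(h)},\qquad\mathbb Ee^{-\ell(h)}\le e^{c_2Q(h)}.$$

With Lebesgue integrals over $H$, define
$$V(t)=\int e^{-tQ},\quad Z(t)=\int e^{t\ell},\quad I=\int e^{\ell/2+c_1Q},\quad I'=\int e^{-\ell-2c_2Q}.$$
By Markov's inequality, with probability at least $1-2\zeta$ we have $I\le V(c_1)/\zeta$ and $I'\le V(c_2)/\zeta$. Work on this event. For $0<t\le1$, Hölder's inequality gives
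$$V(c_2)^{1+t}\le V\Big(\frac{2c_2t}{1+t}\Big)^{1+t}\le Z(t)\,(I')^t,$$
so $Z(t)\ge\zeta V(c_2)$. Since $\sqrt{c_1/c_2}\,H\subset H$, a change of variables gives $V(c_2)\ge(c_1/c_2)^{m/2}V(c_1)$. Therefore
$$I/Z(t)\le\Xi:=\zeta^{-2}(c_2/c_1)^{m/2}\qquad(0<t\le1).\tag{4}$$

Let $\bar h$ maximize $\ell$ on $H$. Integrating only over $(H+\bar h)/2$ and using concavity,
$$I\ge Z(1/2)\ge2^{-m}e^{\ell(\bar h)/4}Z(1/4).$$
By (4), $e^{\ell(\bar h)/2}\le4^m\Xi^2$. Finally, $Q$ is convex, so Jensen's inequality for the posterior yields
$$e^{c_1Q(\hat\theta-\theta^*)}\le e^\Omega\,\frac{\int e^{\ell+c_1Q}}{Z(1)}\le e^{\Omega}e^{\ell(\bar h)/2}\frac{I}{Z(1)}\le e^\Omega4^m\Xi^3.$$
Taking logarithms completes the proof. ∎

## B Proofs for Section 5.1

### B.1 Proof of Lemma 5.1

Suppress $x$. The nonzero distances between log prices in $\mathcal G_l$ lie between $s_l\delta/p_{\max}$ and $J_ls_l\delta/p_{\min}$. Since $J_l\le2^{l/3}$, at most $Cl$ shells are nonempty.

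Let $q$ minimize $f$ on $\mathcal G_l$. Let $p$ be the menu price in the shell of $q$, or let $p=q$ if $q$ is the center. Then $\log p=(1-t)\log\bar p_l+t\log q$ for some $t\in[1/2,1]$. Lemma 2.1 and $f(q)\le f(\bar p_l)$ give
$$f(p)\le\tfrac12f(\bar p_l)+\tfrac12f(q).$$
If $s_l=1$, then $f(q)=\min_{\mathcal G}f$. Otherwise minimality of $s_l$ gives $2J_l+1>2^{l/3}$, so $J_l>2^{l/3}/3$. Lipschitz continuity then gives $f(q)-\min_{\mathcal G}f\le C/J_l\le C\sqrt{J_l/2^l}$. ∎

### B.2 Proof of Lemma 5.2

By construction $\mathbb E_\pi\Delta_{\hat f}\le\eta$. Together with $\Delta_f\le2\Delta_{\hat f}+\mathcal D(\hat f)$, this gives the first inequality.

Put $v=\mathbb E_\pi(\tilde f-f)^2$ and $b=(\mathcal D(\hat f)+\eta)/16+4|\mathcal A|v/\eta$. Every $p\in\mathcal A$ has $\pi(p)\ge|\mathcal A|^{-1}\eta/(\eta+\Delta_{\hat f}(p))$. Using $\sqrt{yz}\le y/16+4z$ and $\Delta_{\hat f}\le2\Delta_f+\mathcal D(\hat f)$,
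$$|\tilde f(p)-f(p)|\le\sqrt{(\eta+\Delta_{\hat f}(p))\cdot|\mathcal A|v/\eta}\le\tfrac18\Delta_f(p)+b.$$
Hence
$$\tfrac78\Delta_f-b\le\tilde f-\min f\le\tfrac98\Delta_f+b.$$
Taking minima shows that $|\min\tilde f-\min f|\le b$. Thus $\frac78\Delta_f-2b\le\Delta_{\tilde f}\le\frac98\Delta_f+2b$, which implies $\mathcal D(\tilde f)\le4b$. ∎

### B.3 Proof of Theorem 5.3

Put $\Gamma^2=((K\wedge T^{1/3})+d+\log T)\log T$. An epoch that starts by time $T$ has $2^l\le2T$, so $\eta_{l,j}\le C\Gamma2^{-j/2}$. Below, $\mathbb E_X$ and $\mathbb E_{X,P}$ average over a fresh context and price, with all estimates held fixed.

*Estimation.* Given the earlier blocks, the observations in a block are i.i.d. Apply Theorem 3.1 and Lemma 2.2 with $A=M+LB$ and $\zeta=1/(4T^2)$. The exponential function is Lipschitz on $[-A,A]$. So, with probability at least $1-1/(2T)$, every block completed by time $T$ satisfies
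$$\mathbb E_{X,P}\big(\hat f_{l,j+1}(X,P)-f(X,P)\big)^2\le C(J_l+d+\log T)\,2^{-j},\tag{5}$$
where $P$ follows the policy of block $(l,j)$. Work on this event.

*Within an epoch.* Let $u_{l,j}=\mathbb E_X\mathcal D(\hat f_{l,j}(X,\cdot))$, computed on the menu $\mathcal A_l(X)$. By (5), Lemma 5.2 and $|\mathcal A_l|\le Cl$,
$$u_{l,j+1}\le\frac{u_{l,j}+\eta_{l,j}}4+\frac{Cl\,(J_l+d+\log T)}{2^j\eta_{l,j}}\le\frac{u_{l,j}}4+C\Gamma2^{-j/2}.\tag{6}$$
Indeed, the second fraction is at most $C\eta_{l,j}+C2^{-j/2}\log T$, and $\log T\le\Gamma$. Since $u_{l,1}\le C$, induction gives $u_{l,j}\le C\Gamma2^{-j/2}$.

*Across epochs.* Let $b_l=\mathbb E_X[\min_{\mathcal A_l(X)}f(X,\cdot)-\min_{\mathcal G}f(X,\cdot)]$. The center $\bar p_{l+1}$ has mean gap at most $b_l+u_{l,l+1}$ relative to $\mathcal G$. Lemma 5.1 gives
$$b_{l+1}\le\tfrac12b_l+C\Gamma2^{-l/2}.\tag{7}$$
Since $b_1\le C$ and $1/2<2^{-1/2}$, induction gives $b_l\le C\Gamma2^{-l/2}$.

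*Summation.* Let $r_t=f(X_t,P_t)-\min_{\mathcal G}f(X_t,\cdot)\in[0,C]$. Revenue is $e^{-f}\le p_{\max}$, so $R(T)\le p_{\max}\sum_tr_t$. By Lemma 5.2, in block $(l,j)$ the mean of $r_t$ given the past is at most
$$b_l+2\eta_{l,j}+u_{l,j}\le C\Gamma2^{-j/2}.$$
These conditional means sum to at most
$$C\Gamma\sum_{l:\,2^l\le2T}\ \sum_{j\le l}2^{j/2}\le C\Gamma\sqrt T.$$
By the Azuma–Hoeffding inequality, outside a further event of probability $1/(2T)$, the sum $\sum_tr_t$ exceeds the sum of its conditional means by at most $C\sqrt{T\log T}$. This proves (3).

If $\delta=\kappa T^{-\gamma}$, then $(K\wedge T^{1/3})+\log T\le CT^{\gamma\wedge(1/3)}$, and (1) follows. ∎

## C Proofs for Section 5.2

Both examples use the following construction. Let $\psi:[1,2]\to[-1,1]$ be a Lipschitz increasing bijection with $0<\psi'\le4$ almost everywhere. Take $U$ uniform on $[1,2]$, and set
$$X=-\psi(U),\qquad\beta^*=\tfrac12,\qquad\Lambda^*(p)=1+\int_1^pe^{\psi(v)/2}\,\frac{dv}v.$$
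Extend $S_0^*=e^{-\Lambda^*}$ to a $C^1$ function on $[1/2,3]$ that decreases from $1$ to $0$ with negative derivative.

The density of $X$ is at least $1/4$ on $[-1,1]$. Moreover,
$$\partial_pf(X,p)=\big(e^{(\psi(p)-\psi(U))/2}-1\big)/p,\tag{8}$$
so the unique optimal price is $U$. All the assumptions hold with $L=B=1$.

### C.1 Proof of Theorem 5.5(a)

Take $\psi(p)=2p-3$. Here $K=T$ and $g_K=2$. Under the prior $\Pi$, the variable $\Lambda_K$ is the average of $T$ independent exponentials of rate $200$. Chernoff's bound gives $\Pi(\Lambda_K>1/10)\le2^Te^{-10T}$.

Let $F=\{\Lambda_1\ge1/100,\ \Lambda_K\le1\}$. Memorylessness and Markov's inequality give
$$\Pi(F)=e^{-2T}\,\Pi(\Lambda_K\le0.99)\ge\tfrac12e^{-2T}.$$
On $F$, when $|\beta|\le1$, either outcome has likelihood at least $e^{-e}\wedge(1-e^{-0.01/e})>e^{-6}$. For any data set of size at most $T$, the posterior probability of $\{\Lambda_K>1/10\}$ is therefore at most $2\cdot2^Te^{-10T+2T+6T}\le2e^{-T}$.

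Thus $\hat S_K\ge e^{-1/10}(1-2e^{-T})$. For large $T$, the estimated revenue at price $2$ is at least $2\hat S_K^{\,e}>3/2$. Estimated revenue never exceeds the price, so every myopic price exceeds $3/2$.

By (8), each myopic round with $U\le5/4$ has regret at least $c$. With probability tending to one, these rounds make up a fraction $1/4-o(1)$ of the horizon. ∎

### C.2 A normal approximation

Fix $0<\gamma\le1/100$ and put $T_m=2^{m^2}-1$. For $m\ge2$, give $\psi$ the slope $\sigma_m=T_m^{\gamma-1/2}$ on $\mathcal I_m=[1+2^{-m},1+2^{1-m}]$. On $[3/2,2]$, give it the constant slope in $[3,4]$ that makes $\psi(2)=1$. This defines one instance. Its covariate density is unbounded, which (A2) allows.

Let $T=T_m\to\infty$, so that $K=\lfloor T^\gamma\rfloor\to\infty$. Consider one of the last three epochs, of length $n\asymp T$, and condition on its past. All estimates below are uniform in that past. Put $N_k=n\,\mathbb P(P=g_k)$. Then
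$$N_k\ge\sqrt{n\log n/K},\tag{9}$$
with equality if $g_k$ is never myopic. Write $\hat\Lambda_k=-\log\hat S_k$ for the estimates computed from this epoch, and put $\tau=K^2T^{-1/4}$.

**Lemma C.1.** *There is a centered random vector $\xi$ with the following properties.*

*(i) For $1\le k\le K$ and every vector $a$, we have $\operatorname{Var}\xi_k\le CK^2/N_k$ and $\operatorname{Var}(a^\top\xi)\ge ca_k^2/N_k$.*

*(ii) For $a\ne0$, the standardized law of $a^\top\xi$ is within $C\tau$ of $N(0,1)$ in Kolmogorov distance.*

*(iii) With probability $1-o(1)$, for all $k$, we have $|\xi_k|\le K\tau$ and*
$$\hat\beta=\beta^*+O(K^3T^{-1/2}),\qquad\hat\Lambda_k=\Lambda^*(g_k)(1+\xi_k)+O(K^9\tau N_k^{-1/2}).$$

*Proof.* Let $h=(h_1,\dots,h_K,h_0)$ be the deviation of $(\phi,\beta)$ from the truth, and let $\ell(h)$ be the log likelihood ratio. Let $\Sigma=\operatorname{Cov}\nabla\ell(0)=-\mathbb E\nabla^2\ell(0)$, and write
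$$|h|^2=h^\top\Sigma h\asymp n\,\mathbb E(W^\top h)^2.$$
The set of $x$ with $\min_k|h_k+h_0x|<|h_0|/(2K)$ has length at most $1$, so $X$ avoids it with probability at least $1/4$. Also $N_kh_k^2\le2n\,\mathbb E(W^\top h)^2+2nh_0^2$. With (9), these facts give, for large $T$,
$$|h_0|\le CKT^{-1/2}|h|,\qquad|h_k|\le CKN_k^{-1/2}|h|,\qquad|h_k|+|h_0|\le\tau|h|.\tag{10}$$

Set $\xi=\Sigma^{-1}\nabla\ell(0)$. Then $\operatorname{Var}(a^\top\xi)=\sup_{h\ne0}(a^\top h)^2/|h|^2$. Property (i) follows from (10) and the choice $h=e_k$. By (10), each of the $n$ i.i.d. summands of $a^\top\xi$ is bounded by $C\tau$ times the standard deviation of $a^\top\xi$. So (ii) follows from the Berry–Esseen theorem.

Next, $\mathbb E|\xi|^2=K+1$ and
$$\mathbb E\big\|\Sigma^{-1/2}\nabla^2\ell(0)\Sigma^{-1/2}+I_{K+1}\big\|_F^2\le Cn\,\mathbb E\|\Sigma^{-1/2}W\|_2^4\le CK\tau^2.$$
With probability $1-O(1/K)$, therefore, $|\xi|\le K$ and this Frobenius norm is at most $K\tau$. Work on that event. The second derivatives of $\log\mu$ and $\log(1-\mu)$ are at most $-c$ on bounded intervals, so $\sum_t(W_t^\top h)^2\le C|h|^2$.

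Since $\alpha=1$, the log prior is a constant plus $\sum_k\phi_k-\rho e^{\phi_K}/\delta-\beta^2/2$, on the convex set $\{\phi_1\le\dots\le\phi_K,\ |\beta|\le1\}$. Thus the log posterior $\Psi$, normalized by $\Psi(0)=0$, is concave. The ball $|h|\le K^2$ lies in this set, because $K^2\tau=o(\delta)$ and the true increments of $\phi$ are at least $c\delta$. On the ball the log prior varies by $O(K^3\tau)$, and Taylor's theorem gives
$$\Psi(h)=\tfrac12|\xi|^2-\tfrac12|h-\xi|^2+O(K^6\tau).\tag{11}$$

On the boundary of the ball, $\Psi\le-K^4/4$. Concavity gives $\Psi(h)\le-K^2|h|/4$ outside it. In coordinates where $\Sigma$ is the identity, $\int e^\Psi$ is therefore at least $1$ over the ball and at most $e^{-K^4/8}$ over its complement. The latter is smaller than every power of $1/T$, and $e^{-\Lambda_k}$ and $\beta$ are bounded, so the complement is negligible. It is also negligible for the mass and mean of $N(\xi,\Sigma^{-1})$.

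On the ball, (10) gives $|h_0|\le CK^3T^{-1/2}$, $|h_k|\le CK^3N_k^{-1/2}$ and $h_k^2\le CK^5\tau N_k^{-1/2}$. By (11), the posterior mean of $h_k$ on the ball is $\xi_k+O(K^9\tau N_k^{-1/2})$. Expanding $\mu(\phi^*(g_k)+h_k)$ to first order, averaging, and taking $-\log$ proves (iii). ∎

### C.3 Proof of Theorem 5.5(b)

Write $\mathcal I=\mathcal I_m$ and $\sigma=\sigma_m$. Note that $|\mathcal I|=T^{-o(1)}$ and $\delta=o(|\mathcal I|)$. We follow the last three epochs.

*Step 1: one price is dropped.* Fix consecutive prices $g_{i-1},g_i,g_{i+1}\in\mathcal I$. Write $\log g_i=w\log g_{i-1}+(1-w)\log g_{i+1}$, where $w\to1/2$. For the estimates from the third-to-last epoch, consider
$$D=\hat\Lambda_i-w\hat\Lambda_{i-1}-(1-w)\hat\Lambda_{i+1}.$$
Let $N=N_{i-1}\wedge N_i\wedge N_{i+1}\le T$. The same combination of the true values is $O(\sigma\delta^2)=o(N^{-1/2})$. Also $K^9\tau\to0$.

By Lemma C.1, with probability $1-o(1)$, the variable $D$ is within $o(N^{-1/2})$ of a centered, asymptotically normal variable with standard deviation at least $cN^{-1/2}$. Hence $\mathbb P(D>0)\to1/2$.

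If $D>0$, then for every $x$ the estimated loss $e^{x\hat\beta}\hat\Lambda_i-\log g_i$ exceeds the weighted average of the losses at its two neighbors. So $g_i$ is never myopic in the next epoch, where (9) gives $N_i=o(\sqrt T)$.

*Step 2: the myopic price becomes constant on an interval.* Condition on such a past, and apply Lemma C.1 to the second-to-last epoch. Fix $x_0\in-\psi(\mathcal I)$, and put
$$F_k=f(x_0,g_k),\qquad Z_k=e^{x_0/2}\Lambda^*(g_k)\,\xi_k.$$
By (8), $F_i\le\min_kF_k+C\sigma$. The interval $-\psi(\mathcal I)$ has length at most $\sigma$. By (iii) and (9), with probability $1-o(1)$, for all $k$ and all $x\in-\psi(\mathcal I)$,
$$\big|e^{x\hat\beta}\hat\Lambda_k-\log g_k-(F_k+Z_k)\big|\le\varepsilon:=CK^{12}T^{-1/2}.\tag{12}$$

Call $k$ *rare* if $N_k\le K^4\sqrt T$. Properties (i) and (ii) give three facts.

1. Since $N_i=o(\sqrt T)$, we have $\mathbb P(Z_i\le-2T^{-1/4})\to1/2$.
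2. By Chebyshev's inequality, with probability $1-O(1/K)$ every non-rare $k$ has $|Z_k|<T^{-1/4}$.
3. If $k$ is rare and $j\ne k$, then $Z_k-Z_j$ has standard deviation at least $cK^{-2}T^{-1/4}$. So the probability that some such pair has $|F_k+Z_k-F_j-Z_j|\le2\varepsilon$ is at most $CK^2(\varepsilon K^2T^{1/4}+\tau)=O(K^{16}T^{-1/4})=o(1)$.

With probability $1/2-o(1)$, the three favorable events and (12) all hold. The minimizer $k$ of $F_k+Z_k$ then has $Z_k\le Z_i+C\sigma<-T^{-1/4}$. It is therefore rare, and it beats every other index by more than $2\varepsilon$. By (12), the myopic price in the last epoch equals $g_k$ whenever $U\in\mathcal I$.

*Step 3: regret.* With probability at least $|\mathcal I|/4$, a fresh $U$ lies in the middle half of $\mathcal I$ and satisfies $|U-g_k|\ge|\mathcal I|/8$. By (8), posting $g_k$ then has regret at least $c\sigma|\mathcal I|^2-C\sigma\delta^2\ge c\sigma|\mathcal I|^2$. With probability $1-o(1)$, the last epoch contains at least $c|\mathcal I|T$ such myopic rounds.

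Combining the three steps, with probability at least $1/4-o(1)$,
$$R(T)\ge c\,\sigma|\mathcal I|^3T=T^{1/2+\gamma-o(1)}.\qquad∎$$
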